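# Beating Nonserial Dynamic Programming by Overlapping Uses of the Principle of Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonserial dynamic programming minimizes a sum of cost terms over variables with $d$ values each in $O(d^{w+1})$ steps, where $w$ is the treewidth of the interaction graph. This exponent cannot be improved by $(\min,+)$ circuits or by algorithms whose comparisons do not overlap. We show that it can be improved when the principle of optimality is applied to overlapping subproblems and only one optimal solution is required. Throughout, the graph is fixed and $d$ grows.

For arbitrary real costs we give a deterministic algorithm, using only additions and comparisons of costs, which takes $O(d^4)$ steps on the Wagner graph, where $w+1=5$. On the $k$-th Andrásfai graph ($k\ge3$), where $w+1=2k-1$, it takes $O(d^{(3k-1)/2})$ steps. For every graph we define an exponent $\sigma$ between $\frac23(w+1)$ and $w+1$ and give an algorithm with $O(d^{\sigma+\varepsilon})$ steps. With randomization and a polylogarithmic overhead, both algorithms extend to costs in any totally ordered commutative monoid.

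For randomized algorithms which must work in all such monoids, we determine the number of comparisons needed, up to a polylogarithmic factor, under arbitrary feasibility constraints. In this model the exponent $(3k-1)/2$ is optimal, and on a connected graph of maximum degree $\Delta$ no exponent below $(w+1)/4\Delta$ is possible.

## 1. Introduction

The role of monotonic costs in dynamic programming was identified in (Mitten 1964) and (Karp and Held 1967). (Smith 1980) separated two tasks, that of obtaining all optimal solutions and that of obtaining some of them, and matched these with strictly monotonic and monotonic costs. These works characterize the problems which can be written as dynamic programs. They leave open whether a dynamic program is the best use that can be made of monotonicity.

The natural setting for this question is the minimization of a sum of terms, each depending on a few variables. Nonserial dynamic programming, or variable elimination, solves this problem in $O(d^{w+1})$ steps (Bertelè and Brioschi 1972, Dechter 1999). Several results suggest that nothing better is available. (Rosenthal 1982) proved the method optimal among nonoverlapping comparison algorithms. (Komarath, Pandey and Rahul 2022) proved that monotone arithmetic circuits need size $\Omega(d^{w+1})$ on every connected graph, and by (Jerrum and Snir 1982) the same holds for $(\min,+)$ circuits. Under hypotheses of complexity theory, some graph of each treewidth $w\ge3$ needs time $d^{w+1-o(1)}$ (Bringmann and Slusallek 2021), and no class of graphs of unbounded treewidth admits the exponent $o(w/\log w)$ (Marx 2010). Matrix multiplication gives improvements for unweighted problems and small integer weights. We know of no earlier algorithm which improves the exponent for arbitrary real costs by adding and comparing them.

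In this paper we give such an algorithm. A dynamic program applies the principle of optimality to a nested family of subproblems. The principle holds for overlapping subproblems as well. If we settle for one optimal solution, as in Smith's weak representations, then each application makes the interior of a subproblem a function of its boundary. Overlapping dependencies of this kind can leave far fewer than $d^{w+1}$ candidates, and these can be listed quickly.

Theorems 1 and 2 carry this out for a family of graphs on which the exponent falls to $\frac34+o(1)$ times that of dynamic programming. Theorems 3 and 4 give an algorithm for every graph and bound its exponent. Theorem 5 determines, up to a polylogarithmic factor, how many comparisons are needed when nothing but monotonicity is known about the costs. Theorems 6 and 7 derive explicit lower bounds from it. The lower bounds concern algorithms valid for every monotonic cost structure. They do not apply to algorithms designed for numbers, which need far fewer comparisons if other computation is free (Kane, Lovett and Moran 2019).

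Several of our tools are borrowed.

- The number of assignments in which each variable is a function of its neighbors is the subject of guessing games (Riis 2007) and of index coding. The entropy bound behind the exponent 4 for the Wagner graph is in (Blasiak, Kleinberg and Lubetzky 2010).
- The Cauchy–Schwarz argument in Theorem 1 adapts the analysis of joins in (Ngo, Porat, Ré and Rudra 2018).
- The projection and splitting steps in Theorem 3 follow (Marx 2013), (Abo Khamis, Ngo and Suciu 2017) and (Abo Khamis and Chen 2026). The pruning step, and the exponent to which it leads, are new.
- We use isolation as in (Valiant and Vazirani 1986) and sampling as in (Clarkson 1995).
- The codes of Section 5 are relatives of the separated sets of (Schnorr 1976). Theorem 7 uses the codes of (Tanner 1981), with a count similar to the threshold weightings of (Li, Razborov and Rossman 2017).

## 2. Definitions.

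A *cost structure* is a commutative monoid $(M,+)$ with a total order which is *monotonic*: $a\le b$ implies $a+c\le b+c$. It is *strictly monotonic* if $a<b$ implies $a+c<b+c$. The reals under addition are strictly monotonic. So is the one-element monoid, which gives pure feasibility problems. The nonnegative reals under maximum are monotonic but not strictly so. These are essentially the valuation structures of (Schiex, Fargier and Verfaillie 1995).

A *nonserial problem* is a system $(V,E,d,R,f)$ where

- $V=\{1,\dots,n\}$ is a set of variables with values in $[d]=\{1,\dots,d\}$, $d\ge2$,
- $E$ is a family of nonempty subsets of $V$ covering $V$ (the terms),
- $R_e\subseteq[d]^e$ is the table of allowed tuples for the term $e$,
- $f_e:R_e\to M$ is the cost function of the term $e$.

We write $x_X$ for the restriction of an assignment $x$ to $X$. The set of *feasible solutions* is $F=\{x\in[d]^V: x_e\in R_e \text{ for all } e\}$. We seek one $x\in F$ which minimizes $f(x)=\sum_e f_e(x_e)$. The *interaction graph* $H$ joins two variables when they share a term. Its treewidth is $w$ and its maximum degree is $\Delta$.

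The pair $(V,E)$ is fixed, and constants may depend on it. The notation $\tilde O$ hides powers of $\log d$. An addition or comparison in $M$ counts as one step. A randomized algorithm must succeed with probability at least $2/3$.

For $U\subseteq V$ let $N(U)$ be the set of neighbors of $U$ outside $U$, and let $N[U]=U\cup N(U)$. A *$U$-pattern* is an assignment to $N[U]$ allowed by every term which meets $U$. Its *local cost* is the sum of these terms. Two $U$-patterns are *rivals* if they agree on $N(U)$ and differ on $U$. A pattern *beats* a rival if it has smaller local cost, or if it has equal local cost and comes first lexicographically. We apply these words to feasible solutions through their restrictions to $N[U]$.

Adapting a term of (Smith 1980), we call $x\in F$ *completely optimal* if $x_{N[U]}$ is not beaten for any $U\subseteq V$. Taking $U=V$ shows that such an $x$ is optimal.

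**Lemma 1.** Let $F\ne\emptyset$. If $M$ is strictly monotonic, or if the optimal solution is unique, then a completely optimal solution exists.

*proof:* Let $x$ be the lexicographically first optimal solution, and suppose that $y$ beats $x_{N[U]}$. Replace $x_U$ by $y_U$. The result $x'\ne x$ is feasible, and $f(x')\le f(x)$ by monotonicity. This is impossible if the optimum is unique. If $M$ is strictly monotonic, then the two local costs must be equal. So $x'$ is an optimal solution preceding $x$, which is again impossible. QED

**Lemma 2.** Let $F\ne\emptyset$ and $J=\lceil\log_2d\rceil+1$. Independently for each variable $v$, choose $j_v$ uniformly from $\{1,\dots,J\}$ and retain each value of $v$ independently with probability $2^{-j_v}$. With probability at least $(8J)^{-n}$, exactly one optimal solution uses only retained values.

*proof:* Treat the variables in turn. Suppose that the optimal solutions which use retained values on the variables before $v$ form a nonempty set and agree on those variables. Let them take $p$ different values at $v$. With probability $1/J$ we have $j_v=\lceil\log_2p\rceil+1$, and then $\mu=p2^{-j_v}$ lies in $(\frac14,\frac12]$. In that case exactly one of the $p$ values is retained with probability at least $\mu(1-\mu)\ge\frac18$. QED

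Each algorithm below finds an optimal solution whenever a completely optimal one exists, and keeps to its time bound in any case. By Lemma 1 it is correct for strictly monotonic costs. For any other cost structure we run it on $O((\log d)^n)$ independent restrictions as in Lemma 2 and keep the best feasible output. We call this the *randomized form* of the algorithm.

## 3. An algorithm faster than dynamic programming.

We call $H$ a *three-phase graph* if its vertices can be ordered and divided into classes $C_1,C_2,C_3$ so that the following holds. For each vertex $v$ there is a class $C_{\ell(v)}$, not containing $v$, which contains all later neighbors of $v$. Each class is then an independent set.

**Theorem 1.** Let $H$ be a three-phase graph on $n$ vertices. For strictly monotonic costs an optimal solution can be found deterministically in $O(d^{\Delta+1}+d^{n/2})$ steps. For any cost structure the randomized form takes $\tilde O(d^{\Delta+1}+d^{n/2})$ steps.

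*proof:* Number the vertices in the three-phase order. For each $v$ and each assignment $y$ to $N(v)$, let $\varphi_v(y)$ be the value of $v$ in the unbeaten $\{v\}$-pattern extending $y$. If no pattern extends $y$, put $\varphi_v(y)=1$. These tables take $O(d^{\Delta+1})$ steps to build. A completely optimal solution is a *fixed point*:

$$x_v=\varphi_v(x_{N(v)})\quad\text{for all } v. \tag{1}$$

It suffices to produce, in $O(d^{n/2})$ steps, a list of assignments containing every fixed point. We then return the best feasible member of the list.

A *prefix* $p$ assigns values to the vertices $1,\dots,j$ for some $j\ge0$. Let $L_i(p)$ be the list of all $a\in[d]^{C_i}$ such that for every $v\le j$:

1. if $v\in C_i$, then $p_v=a_v$;
2. if $\ell(v)=i$, then $p_v$ is the value of $\varphi_v$ when the earlier neighbors of $v$ are read from $p$ and the later ones from $a$.

If a fixed point $x$ extends $p$, then $x_{C_i}\in L_i(p)$ for $i=1,2,3$.

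Let $v=j+1$ lie in $C_\alpha$, let $\beta=\ell(v)$, and let $\gamma$ be the third index. As $t$ runs through $[d]$, the lists $L_\alpha(pt)$ partition $L_\alpha(p)$ and the lists $L_\beta(pt)$ partition $L_\beta(p)$, while $L_\gamma(pt)=L_\gamma(p)$. Put

$$\lambda(p)=\sqrt{|L_1(p)|\,|L_2(p)|\,|L_3(p)|}.$$

The Cauchy–Schwarz inequality gives $\sum_t\lambda(pt)\le\lambda(p)$. The empty prefix has $\lambda=d^{n/2}$, so for each $j$

$$\sum_{p\text{ of length }j}\lambda(p)\le d^{n/2}. \tag{2}$$

We search the tree of prefixes from the root, visiting only prefixes whose three lists are nonempty. Let the list sizes at $p$ be $m\ge m'\ge m''$. There are two cases.

*Case 1: $m\ge m'm''$.* For every pair of entries from the two shorter lists, fill in the remaining class by (1) and output the result. This is possible because that class is independent. We do not descend further. The work is $O(m'm'')$, and $m'm''\le\lambda(p)$.

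*Case 2: $m<m'm''$.* A prefix of length $n$ has lists of size at most 1, so here $j<n$. Distribute $L_\alpha(p)$ and $L_\beta(p)$ into their sublists, and visit each $pt$ for which both sublists are nonempty. The third list is passed on without copying. With a reusable array of $d$ buckets the work is $O(m)$, and $m\le\lambda(p)$.

The search follows the prefixes of each fixed point until Case 1 occurs, and the fixed point is output there. The initial lists are passed as ranges, or, since every class is independent, we may argue as follows. If they are written out, Case 2 at the root shows that each has size at most $d^{n/2}$, and Case 1 at the root needs only the two shorter ones. By (2) the total work is $O(d^{n/2})$. QED

The *Andrásfai graph* $A_k$ has vertex set $\mathbb Z_n$, where $n=3k-1$. Two vertices are adjacent when their difference modulo $n$ lies in $\{k,\dots,2k-1\}$. It is regular of degree $k$. The graph $A_3$ is the Wagner graph, an 8-cycle with its four long diagonals.

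**Theorem 2.** Let $H=A_k$ with $k\ge3$. Then $w+1=2k-1$. For real costs, and for all strictly monotonic costs, an optimal solution can be found deterministically in $O(d^{(3k-1)/2})$ steps.

*proof:* The treewidth is computed in Lemma 4 of the appendix. Order the vertices as $v_j=jk \bmod n$ for $0\le j<n$. These are distinct since $3k\equiv1$. For $i<j$ write $j-i=3t+r$ with $r\in\{0,1,2\}$. Then $v_j-v_i\equiv rk+t$. This number lies in $[1,k-1]$, $[k,2k-1]$ or $[2k,3k-2]$ according as $r$ is $0$, $1$ or $2$. So $v_i$ and $v_j$ are adjacent exactly when $j-i\equiv1\pmod 3$.

The residues of $j$ modulo 3 therefore make $A_k$ a three-phase graph. Since $k+1\le(3k-1)/2$, Theorem 1 applies with the stated bound. QED

The saving carries over to sparse tables. The *adaptive width* of $(V,E)$ is the maximum, over nonnegative vertex weights totalling at most 1 on each term, of the least possible weight of the heaviest bag in a tree decomposition. It is at most the submodular width (Marx 2013), which is the exponent of the general combinatorial algorithms for conjunctive queries; see (Fan, Koutris and Zhao 2023).

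**Corollary 1.** For each $k\ge3$ there is a family of binary terms of adaptive width at least $2k-1$ with the following property. If every table has at most $d$ tuples and the costs are strictly monotonic, the problem can be solved in $O(d^{(3k-1)/2})$ steps.

*proof:* Replace each vertex $v$ of $A_k$ by two variables $v',v''$. Take the term $\{v',v''\}$, and for each edge $uv$ take the four terms joining a copy of $u$ to a copy of $v$. Regard a tuple of the table on $\{v',v''\}$ as the value of a single variable, and apply Theorem 2.

Now take any tree decomposition of the doubled graph. Each set $\{u',u'',v',v''\}$ with $uv$ an edge is a clique, so it lies in a bag. Keeping in each bag the vertices $v$ with both copies present thus gives a tree decomposition of $A_k$. Hence some bag has at least $2(2k-1)$ variables. Give each variable weight $\frac12$. QED

## 4. An algorithm for an arbitrary interaction graph.

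Theorem 1 applies the principle of optimality to single variables. We now apply it to every set $U$ for which this can be afforded.

Fix numbers $b_e\ge1$ and suppose that $|R_e|\le d^{b_e}$. The *unrestricted case* is $b_e=|e|$. A *polymatroid* is a monotone submodular function $h$ on the subsets of $V$ with $h(\emptyset)=0$. We call it *stable* if

$$h(N[U])=h(N(U))\quad\text{or}\quad h(N[U])=h(V)\qquad\text{for every } U\subseteq V. \tag{3}$$

Let $\sigma$ be the supremum of $h(V)$ over the stable polymatroids with $h(\{v\})\le1$ for all $v$ and $h(e)\le b_e$ for all $e$. The function equal to 1 on all nonempty sets shows that $\sigma\ge1$.

**Theorem 3.** Fix $\varepsilon>0$, and let $I$ be the total size of the tables. For strictly monotonic costs an optimal solution can be found deterministically in $\tilde O(I+d^{\sigma+\varepsilon})$ steps. For any cost structure the randomized form meets the same bound.

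*proof:* Put $D=\sigma+\varepsilon$. Let $K$ be the compact set of functions $g:2^V\to[0,D]$ with $g(\emptyset)=0$, $g(V)=D$, $g(\{v\})\le1$ and $g(e)\le b_e$. Consider the quantities

- (a) $g(X)-g(Y)$, for $X\subseteq Y$;
- (b) $g(X\cup Y)+g(X\cap Y)-g(X)-g(Y)$;
- (c) $\min\{D-g(N[U]),\ g(N[U])-g(N(U))\}$.

If none were positive, then $g$ would be a stable polymatroid with $g(V)>\sigma$. By compactness there is a $\delta>0$, independent of $d$, such that for every $g\in K$ one of these quantities is at least $\delta$.

A *state* holds, for some of the sets $X\subseteq V$, a table $T_X\subseteq[d]^X$ with at most $d^D$ tuples. It *covers* $x$ if $x_X\in T_X$ for every table present. A state with an empty table is discarded. Put $g(X)=\log_d|T_X|$ if $T_X$ is present, and $g(X)=D$ otherwise.

The initial state holds $T_\emptyset$, consisting of the empty tuple, and $T_e=R_e$ whenever $|R_e|\le d^D$. It also holds $T_{\{v\}}=[d]$ for each $v$ with $\{v\}\notin E$. It covers every feasible solution. We sort the input tables so that they can be searched.

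If $g(V)<D$, we scan $T_V$ and record its best feasible member. Otherwise $g\in K$, since $g$ only decreases in what follows. We then take the first of these steps which applies.

*Projection.* If (a) is at least $\delta$, then $T_Y$ is present. Replace $T_X$ by the projection of $T_Y$.

*Splitting.* Suppose that (b) is at least $\delta$, and put $Z=X\cap Y$. Since no projection applies, $g(Z)<g(Y)+\delta$. Hence $g(X)<g(X\cup Y)\le D$, so $T_X$ is present. By symmetry $T_Y$ is present.

Call an assignment to $Z$ *heavy* if it has more than $d^{g(Y)-g(Z)+\delta/2}$ extensions in $T_Y$. We form two states. In the first, $T_Z$ becomes the set of heavy assignments, which has fewer than $d^{g(Z)-\delta/2}$ members. In the second, $T_{X\cup Y}$ becomes the join of $T_X$ with those tuples of $T_Y$ whose restriction to $Z$ is not heavy. Its size is at most

$$d^{g(X)+g(Y)-g(Z)+\delta/2}\le d^{g(X\cup Y)-\delta/2}.$$

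Every solution covered before is covered by one of the two states.

*Pruning.* If (c) is at least $\delta$, then $T_{N[U]}$ and $T_{N(U)}$ are present. For each $y\in T_{N(U)}$, keep among the $U$-patterns in $T_{N[U]}$ which extend $y$ only the one which beats the others. Delete all remaining tuples of $T_{N[U]}$. At most $d^{g(N(U))}\le d^{g(N[U])-\delta}$ tuples are left. A completely optimal solution which was covered is still covered.

Each step lowers $\sum_Xg(X)$ by at least $\delta/2$ in every state that it produces. The recursion therefore has depth at most $2^{n+1}D/\delta$ and visits a bounded number of states. By sorting, each step takes $\tilde O(d^D)$ operations. A completely optimal solution is covered by some final state, so the best recorded solution is optimal. QED

In the unrestricted case $h(X)=|X\cap e|$ is stable for each term $e$, because $e$ is a clique of $H$. Thus $I=O(d^\sigma)$ there, and the bound is $O(d^{\sigma+\varepsilon})$ for every $\varepsilon>0$.

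**Theorem 4.** In the unrestricted case $\frac23(w+1)\le\sigma\le w+1$. If $H$ is a three-phase graph, then moreover $\sigma\le\max\{\Delta+1,\ n/2\}$.

*proof:* The lower bound is Lemma 5 of the appendix. Let $h$ be a stable polymatroid with $h(\{v\})\le1$, and write $h(Y\mid X)=h(X\cup Y)-h(X)$.

We show that every tree decomposition has a bag $B$ with $h(B)=h(V)$, which gives $\sigma\le w+1$. Suppose not, and root the tree. For a node $t$ let $B_t$ be its bag and $V_t$ the union of the bags at and below $t$. Let $S_t$ be the intersection of $B_t$ with the bag of the parent, and let $S_t=\emptyset$ at the root.

We prove $h(V_t)=h(S_t)$ from the leaves upward. The equalities for the children of $t$ and submodularity give $h(V_t)=h(B_t)<h(V)$. The set $U=V_t\setminus S_t$ has $N(U)\subseteq S_t$ and $N[U]\subseteq V_t$. So (3) gives $h(U\mid N(U))=0$, and hence $h(V_t)=h(S_t)$. At the root, however, $h(V_t)<h(V)$ is false.

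Now let $H$ be three-phase and suppose that $h(V)>\Delta+1$. By (3), $h(v\mid N(v))=0$ for every $v$. Let $P_v$ be the set of vertices before $v$. Then $h(v\mid P_v\cup C_i)$ vanishes if $v\in C_i$ or $i=\ell(v)$, and it is at most $h(v\mid P_v)$ for the third index. Therefore

$$\sum_{i=1}^3\bigl(h(V)-h(C_i)\bigr)=\sum_v\sum_{i=1}^3h(v\mid P_v\cup C_i)\le\sum_vh(v\mid P_v)=h(V).$$

It follows that $2h(V)\le\sum_ih(C_i)\le n$. QED

The same argument shows that $\sigma$ is at most the submodular width when all $b_e=1$. In the unrestricted case, the infimum of $\sigma/(w+1)$ over all graphs lies between $\frac23$ and $\frac34$.

## 5. The number of comparisons which is necessary and sufficient.

A *comparison algorithm* knows $V,E,d$ and the tables $R_e$, but it does not know $M$ or the costs. In one *comparison* it names two finite sums of costs $f_e(t)$, repetitions allowed, and learns whether the first is smaller than, equal to or larger than the second. The sums need not belong to any subproblem, and all other computation is free. The algorithms above are of this kind.

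For $F\ne\emptyset$ let $Q$ be the least worst-case number of comparisons of a randomized comparison algorithm which succeeds for every cost structure and all costs.

A set $X\subseteq F$ is a *stable code* if, whenever $x,y\in X$ are rivals on some $U$, no member of $X$ other than $x$ agrees with $x$ on $N[U]$. Let $s$ be the largest size of a stable code.

**Theorem 5.** For every choice of tables with $F\neq\emptyset$,

$$\frac s3-\frac12\ \le\ Q\ \le\ c\,s\,(\log_2d)^{n+1},$$

where $c$ depends only on $n$.

*proof:* (lower bound): Let $X$ be a stable code of size $s\ge2$. For each $x\in X$ we build a cost structure in which $x$ is the only optimal solution.

A *symbol* is a pair $(e,t)$ with $t\in R_e$. A sum of costs is named by a finite multiset of symbols. For $x\in F$ and $T\subseteq E$, the *$T$-part* of $x$ is $\{(e,x_e):e\in T\}$.

We define an additive map $\rho$ from multisets to integer vectors. There is a coordinate for each term $e$. There is also one for each quadruple $(v,a,e,e')$ with $e\ne e'$, $v\in e\cap e'$ and $a\in[d]$. The vector $\rho(e,t)$ has entry 1 at $e$. For each $v\in e$ and each other term $e'$ containing $v$, it has entry $1$ at $(v,t_v,e,e')$ and entry $-1$ at $(v,t_v,e',e)$. Its other entries are 0.

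On the $T$-part of $x$ the coordinate $(v,a,e,e')$ takes the value $[x_v=a]\,([e\in T]-[e'\in T])$. So the image of this part determines $T$, and it determines $x_v$ for every $v$ which occurs both in a term of $T$ and in a term outside $T$. All $E$-parts have the same image.

Call a family $W$ of multisets *admissible* if it is closed under taking submultisets and $\rho$ is injective on it. Given such a family, put $A\preceq B$ when one of the following holds:

- $\rho(A)$ strictly precedes $\rho(B)$ lexicographically;
- $\rho(A)=\rho(B)$, and $A\in W$ or $B\notin W$.

This is a total preorder. Suppose that $A\preceq B$ holds and $A+C\preceq B+C$ fails. Then $\rho(A)=\rho(B)$, $B+C\in W$ and $A+C\notin W$. Closure gives $B\in W$, so $A\in W$, and injectivity gives $A=B$. This is a contradiction. Hence the multisets modulo ties form a cost structure. We let $f_e(t)$ be the class of the symbol $(e,t)$.

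Let $W_0$ consist of the parts shared by at least two members of $X$. For $x\in X$ let $W_x$ consist of $W_0$ and all parts of $x$. These families are closed under taking submultisets.

Suppose that distinct $A,B\in W_x$ have the same image. They are $T$-parts for the same $T$, so they are not both parts of $x$. We may thus assume that $A$ is a part of two members $y,y'$ of $X$, and that $B$ is a part of $z\in X$. Let $U$ be the set of variables which occur in no term outside $T$. Every term meeting $U$ lies in $T$. Hence $y$ and $z$ agree on $N(U)$ and differ on $U$, while $y$ and $y'$ agree on $N[U]$. This contradicts stability. So $W_x$ and $W_0$ are admissible.

Under $W_x$ the only optimal solution is $x$. A comparison of $A$ with $B$ has the same answer under $W_x$ as under $W_0$, unless $A$ or $B$ is a part of $x$ and of no other member of $X$. This exception occurs for at most two members $x$.

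A deterministic algorithm with $q$ comparisons therefore runs under $W_x$ exactly as under $W_0$ for all but $2q$ members $x$. Its output under $W_0$ is right for at most one of them. Averaging over $x$ and over the random choices of the algorithm gives $(2Q+1)/s\ge\frac23$.

(upper bound): Restricting the tables cannot increase $s$. By Lemma 2 it suffices to find a completely optimal solution, when there is one, with $O(s\log d)$ comparisons and with probability at least $\frac34$.

Put $m=2^{2^n+1}s$. We keep a set $S$ of survivors, initially $F$. If $|S|\le m$, we compare all survivors and stop. Otherwise we perform a *round*, as follows. Draw a uniform sample of $m$ distinct survivors. For each $U$, find which of their restrictions to $N[U]$ are beaten by other such restrictions, using at most $m$ comparisons. Delete every survivor which has one of the beaten restrictions. A completely optimal solution is never deleted.

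To analyze a round, take any set $Y$ of $m+1$ survivors. Call $y\in Y$ *safe* if the sample $Y\setminus\{y\}$ does not delete it. The *type* of $y$ is the family of sets $U$ for which another member of $Y$ agrees with $y$ on $N[U]$.

Let $y,z$ be safe members of the same type which are rivals on $U$, and say that $z$ beats $y$. If $U$ belonged to their type, then $Y\setminus\{y\}$ would contain both $z$ and a member agreeing with $y$ on $N[U]$. Then $y$ would not be safe. So $U$ is not in their type. This shows that the safe members of each type form a stable code.

There are at most $2^{2^n}$ types, so at most $m/2$ members of $Y$ are safe. By symmetry, a random survivor outside a random sample is kept with probability less than $\frac12$. Because of the choice $U=V$, at most one member of the sample is kept. The expected number of survivors after the round is thus at most $1+(|S|-m)/2\le|S|/2$.

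Since $|F|\le d^n$, the algorithm stops within $\lceil n\log_2d\rceil+2$ rounds with probability at least $\frac34$. We abandon it after that many rounds. QED

In the rest of this section the terms are the edges of a connected graph $H$ with $n\ge2$, and all tuples are allowed. Call $X\subseteq[d]^V$ a *connected code* if the set of vertices on which two distinct members differ always induces a connected subgraph.

**Lemma 3.** Every connected code is stable.

*proof:* Let $x,y\in X$ be rivals on $U$. Their difference set is connected, meets $U$ and avoids $N(U)$, so it lies in $U$. Let $z\in X$ agree with $x$ on $N[U]$. Then $z$ and $y$ are also rivals on $U$, so they too agree outside $U$. Hence $z=x$. QED

**Theorem 6.** For $H=A_k$ with $k\ge3$, we have $Q=\Omega(d^{(3k-1)/2})$ and $Q=\tilde O(d^{(3k-1)/2})$.

*proof:* The upper bound is the randomized form of Theorem 1. For the lower bound, consider the $n$ edges $\{v,v+k\}$, which form a Hamiltonian cycle. Label these edges in all possible ways with $\lfloor\sqrt d\rfloor$ symbols. Let the value of a vertex be the pair of labels on its two cycle edges. This gives $\lfloor\sqrt d\rfloor^n$ assignments, and the difference set of any two is a union of cycle edges.

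The vertices which are neither in nor adjacent to $\{0,k\}$ are $1,\dots,k-1$, and these are independent. By symmetry, any two cycle edges meet or are joined by an edge. So the code is connected, and Lemma 3 and Theorem 5 apply. QED

**Proposition 1.** A graph of treewidth $w$ contains a set $Z$ of $w+1$ vertices such that any two subsets of $Z$ of equal size $r$ are joined by $r$ vertex-disjoint paths.

*proof:* See (Reed 1997) and (Harvey and Wood 2017).

**Theorem 7.** For every connected graph $H$ with at least two vertices, $Q=\Omega\bigl(d^{(w+1)/4\Delta}\bigr)$.

*proof:* For large $d$, choose a prime $q>2^n$ with $\frac12d^{1/4\Delta}<q\le d^{1/4\Delta}$. Take $Z$ from Proposition 1. Consider labellings of the edges by vectors in $\mathbb F_q^4$. At each vertex $v$ impose $2\deg(v)-[v\in Z]$ independent, uniformly random homogeneous linear equations on the labels of the edges at $v$. There are $4|E|$ unknowns and $4|E|-|Z|$ equations, so there are at least $q^{w+1}$ solutions.

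The *support* of a labelling is the set of endpoints of its nonzero edges. Let $U$ be nonempty with $|U\cap Z|\le|Z|/2$. Let $i$ edges lie inside $U$ and let $o$ edges leave it. Proposition 1 gives $o\ge|U\cap Z|$, and connectivity gives $o\ge1$.

At most $q^{4i}$ labellings have support $U$. Each is a solution with probability

$$q^{-(4i+2o-|U\cap Z|)}\le q^{-4i-1}.$$

Summing over $U$, the expected number of such solutions is at most $2^n/q<1$. So we can fix equations for which the support of every nonzero solution contains more than half of $Z$.

Each connected component of the nonzero edges of a solution is itself a solution. Different components have disjoint supports, so there is only one component. Now let the value of $v$ be the list of labels at $v$, for which there are at most $q^{4\Delta}\le d$ possibilities. Two solutions differ exactly on the support of their difference. We have a connected code of size at least $q^{w+1}$, and Lemma 3 and Theorem 5 apply. QED

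## 6. Conclusion.

On some interaction graphs the principle of optimality yields a polynomially faster algorithm than nonserial dynamic programming does, even for arbitrary real costs. The saving comes from keeping a single optimal solution and comparing within overlapping subproblems. For algorithms which rely on monotonicity alone, the number of comparisons needed is the size of a largest stable code, up to a polylogarithmic factor. For these algorithms, on graphs of bounded degree, dynamic programming has the best exponent up to a constant factor.

Three questions remain open. We do not know whether the infimum of $\sigma/(w+1)$ is $\frac34$. We do not know whether the dependence on $\Delta$ in Theorem 7 can be removed. Finally, the upper bound in Theorem 5 counts only comparisons, and we do not know whether it can always be attained as a running time.

## Appendix

**Lemma 4.** For $k\ge2$ the graph $A_k$ has treewidth $2k-2$.

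*proof:* The vertices $0,\dots,k-1$ are independent. Take the other $2k-1$ vertices as a central bag, and attach the bag $N[v]$ for each $v<k$. This shows that $w\le2k-2$. For the converse we need two facts.

(i) *Every set of $k+1$ vertices contains an edge.* An independent set containing 0 lies in $[-(k-1),k-1]$. It contains at most one vertex of each pair $\{j-k,j\}$ with $1\le j<k$. So it has at most $k$ vertices.

(ii) *If the subgraph induced by $Y$ has two components containing edges, then $|Y|\le k+1$.* Partition $Y$ into $Y'$ and $Y''$, with no edge between them, so that $Y'$ contains an edge $aa'$ and $Y''$ contains an edge $bb'$.

Both arcs of the circle $\mathbb Z_n$ between the ends of an edge have length at most $2k-1$. A vertex inside such an arc which is adjacent to neither end is therefore within distance $k-1$ of both ends along that arc. In particular $b$ and $b'$ lie on different arcs between $a$ and $a'$. After renaming, we may lift to the integers so that

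$$b'-n<a<b<a'<b'<a+n.$$

Let $Y_1$ and $Y_3$ be the lifts of $Y'$ in $(b'-n,b)$ and $(b,b')$. Let $Y_2$ and $Y_4$ be the lifts of $Y''$ in $(a,a')$ and $(a',a+n)$. Put $Y_5=Y_1+n$.

We have $\max Y_2-a\le k-1$ and $b-\min Y_1\le k-1$. Since $a<b$, it follows that $0<\max Y_2-\min Y_1<2k-1$. These two vertices are not adjacent, so their difference is at most $k-1$. In the same way $\max Y_{i+1}-\min Y_i\le k-1$ for $i=2,3,4$. Adding the four inequalities gives

$$4(k-1)\ \ge\ n+\sum_{i=1}^4(\max Y_i-\min Y_i)\ \ge\ n+|Y|-4.$$

Hence $|Y|\le k+1$.

Now suppose that a tree decomposition has bags of size at most $2k-2$. We may assume that no bag is contained in an adjacent one. The intersection $S$ of two adjacent bags then has at most $2k-3$ vertices, and its complement has at least $k+2$. By (i) and (ii), exactly one component of $A_k-S$ contains an edge. Direct the tree edge toward the side which contains this component.

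Some node has no outgoing tree edge. By (i) the complement of its bag contains an edge of $A_k$. This edge lies in a bag in one of the branches at the node, and it avoids the corresponding set $S$. So the tree edge leading to that branch is outgoing, a contradiction. QED

For the last lemma we recall some results of (Robertson and Seymour 1991). A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A *tangle* of order $\theta$ contains exactly one of $(A,B)$ and $(B,A)$ for each separation of order less than $\theta$, in such a way that the subgraphs induced by three first components never have union $H$.

Every graph has a tangle of order $\theta\ge\frac23(w+1)$. Given a tangle, let $r(X)$ be the least order of a member $(A,B)$ with $X\subseteq A$, and let $r(X)=\theta$ if there is none. Then $r$ is the rank function of a matroid, and $r(V)=\theta$.

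**Lemma 5.** The function $r$ is stable. Hence $\sigma\ge\frac23(w+1)$ in the unrestricted case.

*proof:* Suppose that $r(N[U])<\theta$. Choose members $(A_1,B_1)$ and $(A_2,B_2)$ of the tangle which attain $r(N[U])$ and $r(N(U))$ respectively. Put $A=A_2\cup U$ and $B=B_2\setminus U$. Since $N(U)\subseteq A_2$, the pair $(A,B)$ is a separation, and its order is at most $r(N(U))$.

Every vertex or edge which meets $U$ lies in $A_1$. Every other vertex or edge lies in $A_2$ or in $B$. So $(B,A)$ is not in the tangle, and $(A,B)$ is. Since $N[U]\subseteq A$, we obtain $r(N[U])\le r(N(U))$, which gives (3). Finally $r(X)\le|X|$ for all $X$, so $r$ meets the bounds in the definition of $\sigma$. QED
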